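# Stochastic gradient descent GAN optimization is only metastable

Claude

*Autonomous unpublished manuscript*

## Abstract

Local stability theorems for generative adversarial networks (GANs) allow a continuum of equivalent equilibria and show that gradient flow converges to one of them. We ask whether the stochastic algorithm stays at a stable one, and show that it need not, however small the step size. We take a locally stable GAN whose discriminator is linear up to a trainable gain, and contaminate an $\epsilon$-fraction of the data. The equilibrium remains exponentially stable for gradient flow, with generator error $O(\epsilon)$. Under an explicit sign condition, however, minibatch noise destabilizes it once the sum of squared step sizes reaches a sharp threshold, and the error grows to order $\sqrt\epsilon$. Two standard gradient penalties fail to prevent this. For a range of step sizes we also determine what follows: the generator oscillates, and the variances of its modes trace the regularization path of a nonnegative lasso.

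## 1 Introduction

A GAN (Goodfellow et al., 2014) trains a generator against a discriminator by stochastic gradient steps on a min-max objective. Although this objective is not convex-concave, Nagarajan and Kolter (2017) proved that its gradient flow is locally exponentially stable when the generator can match the data and suitable curvature conditions hold.

Their theorem permits a subspace of equilibria, because different parameters can describe the same network. The proof projects this subspace away, and the passage to the stochastic algorithm is left to the ODE method. Gradient noise, however, does not vanish at a GAN equilibrium, and nothing holds the iterates in place along the subspace. This raises a question: *can training move by itself from a stable equilibrium to an unstable one that represents the same pair of functions?*

**Our contributions.** We study discriminators that multiply a linear function of fixed features by a trainable gain, and data within $\epsilon$ of the realizable case. We show that:

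> Started exactly at an exponentially stable equilibrium, stochastic GAN optimization can destabilize itself at a predictable time, for arbitrarily small $\epsilon$ and arbitrarily small step sizes.

Theorem 3.1 gives the criterion for this to happen and the asymptotically exact onset time. It covers the traditional GAN, the $R_1$ penalty of Mescheder et al. (2018), and the regularizer of Nagarajan and Kolter.

Theorem 3.2 describes the nonlinear regime after the onset. The generator covariance is $\epsilon$ times the solution of a convex program in which neither the step size nor the batch size appears. Averaging the generator's parameters restores the $O(\epsilon)$ error.

## 2 Background and related work

**Local convergence of GANs.** Mescheder et al. (2018) extended the theorem of Nagarajan and Kolter to manifolds of equilibria and to singular data, using gradient penalties. Huang et al. (2024) treated relativistic losses. These results are deterministic. Stochastic convergence results such as that of Heusel et al. (2017) use square-summable steps.

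Without realizability, a GAN solution need not be a Nash equilibrium (Farnia and Ozdaglar, 2020). Its stability then depends on the ratio of the two learning rates (Jin et al., 2020; Fiez and Ratliff, 2020). In those analyses the user chooses the ratio. Here the nominal ratio is one, and training changes the effective ratio.

Attracting cycles of min-max algorithms are studied by Hsieh et al. (2021). Noise in GAN and min-max dynamics is studied by Wang et al. (2019), Cao and Guo (2020), and Compagnoni et al. (2024). Empirically, Brock et al. (2019) report collapse after long stable periods, and Yazıcı et al. (2019) report the benefits of parameter averaging.

**Noise along sets of equilibria.** Noise-induced drift along a manifold of equilibria is well understood while the manifold remains attracting (Katzenberger, 1991; Blanc et al., 2020; Li et al., 2022). It is also known that stochastic steps break the conservation laws that come from parameter symmetries (Kunin et al., 2021; Ziyin et al., 2024). Our Lemma A.2 is an instance of that principle.

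The closest work is that of Ziyin et al., who observe that this drift can change the sharpness of a minimum, and with it the admissible step size. The instability we find persists as the step size tends to zero, and we follow the iterates after the manifold stops attracting. To our knowledge, neither the onset law nor the subsequent limit has been obtained before.

**Averaging.** Our tools are first-order averaging (Sanders et al., 2007) and perturbed test functions (Kushner and Yin, 2003). Wang and Chizat (2023) analyze games whose Jacobian is a small perturbation of a skew matrix, and Lemma B.2 uses the same idea. Our averaged equations have the form of a consumer–resource model. We borrow from that subject Volterra's logarithmic Lyapunov function and the description of equilibria by a quadratic program (MacArthur, 1970).

## 3 Stochastic GAN optimization dynamics

### 3.1 The GAN setting with a trainable gain

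Let $G_\theta(z)$ be a smooth generator with $\theta\in\mathbb R^d$, a compactly supported latent distribution, and output distribution $p_\theta$. The data distribution is

$$p_{\rm data}=(1-\epsilon)p_0+\epsilon q,$$

where $q$ is compactly supported. For a smooth feature map $\phi$ with values in $\mathbb R^m$, the discriminator is

$$D(x)=\psi^T\phi(x),\qquad \psi=\lambda(u)\,w,$$

with trainable $u\in\mathbb R$ and $w\in\mathbb R^m$. We treat two kinds of gain.

| Gain | $\lambda(u)$ | $\beta$ | $C_\lambda$ | $\mu$ |
|---|---|---|---|---|
| Exponential | $e^u$ | $2$ | $1$ | $\exp(u-\lVert w\rVert^2/2)$ |
| Chain of $\ell\ge2$ layers | $(u/\sqrt\ell)^\ell,\ u>0$ | $2-2/\ell$ | $\ell-1$ | $(u^2/\ell-\lVert w\rVert^2)^{\ell/2}$ |

The first is a learned temperature. The second describes $\ell$ scalar layers with equal initial weights, which then remain equal and have Euclidean norm $u$. Gradient flow conserves $\mu$. The constants $\beta$ and $C_\lambda$ will set the time scale.

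For a smooth concave $f$ with $f'(0)\ne0$ and an $R_1$ weight $\gamma\ge0$, put

$$\mathcal L(\psi,\theta)=\mathbb E_{p_{\rm data}}\Big[f(D(x))-\tfrac\gamma2\|\nabla_xD(x)\|^2\Big]+\mathbb E_{p_\theta}[f(-D(x))],$$

and $V(u,w,\theta)=\mathcal L(\lambda(u)w,\theta)$. At each step, $\hat V$ and $\hat V'$ are fresh independent estimates of $V$, each from $B$ real and $B$ latent samples. The simultaneous updates are

$$\begin{aligned}(u,w)&\leftarrow(u,w)+\alpha_k\nabla_{u,w}\hat V,\\ \theta&\leftarrow\theta-\alpha_k\nabla_\theta\big(\hat V+\eta\langle\nabla_{u,w}\hat V,\nabla_{u,w}\hat V'\rangle\big).\end{aligned}\tag{1}$$

The term with $\eta\ge0$ is an unbiased estimate of the Nagarajan–Kolter regularizer. The traditional GAN has $\gamma=\eta=0$ and $f(x)=-\log(1+e^{-x})$.

The analysis depends on the following quantities, where $\partial\phi$ is the Jacobian of $\phi$:

$$M(\theta)=f'(0)(\mathbb E_{p_\theta}\phi-\mathbb E_{p_0}\phi),\qquad P=\partial_\theta M(0),\qquad \rho=f'(0)(\mathbb E_q\phi-\mathbb E_{p_0}\phi),$$

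$$Q=\mathbb E_{p_0}\big[-2f''(0)\phi\phi^T+\gamma\,\partial\phi\,\partial\phi^T\big],\qquad N=\tfrac{2f'(0)^2}{B}\operatorname{Cov}_{p_0}(\phi).$$

**Assumption I.** $Q\succ0$, and $P$ has full column rank.

These are the curvature conditions of Nagarajan and Kolter for this model, with the $R_1$ term included. At $\epsilon=0$, their subspace of equilibria is the line $w=0$, $\theta=0$.

Let $\Pi$ be the orthogonal projection onto $\mathcal H={\sf Null}(P^T)$. Let $\Gamma$ be the inverse of $\Pi Q\Pi$ on $\mathcal H$, extended by zero on $\mathcal H^\perp$.

### 3.2 Why can noise destroy a stable equilibrium?

The deterministic analysis detects no problem with a small contamination.

**Proposition 3.1.** *Under Assumption I and for small $\epsilon$, the function $\mathcal L$ has a unique critical point near the origin, with*

$$\theta_\epsilon=O(\epsilon),\qquad\psi_\epsilon=\epsilon\Gamma\rho+O(\epsilon^2).$$

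*For each fixed $u_0$ and all sufficiently small $\epsilon$, the mean ODE of (1) is locally exponentially stable at $(u_0,\psi_\epsilon/\lambda(u_0),\theta_\epsilon)$, in the sense that nearby trajectories converge exponentially to nearby equivalent equilibria.*

The ODE misses the following effect. For the exponential gain, every step of (1) satisfies $\Delta u=w^T\Delta w$, and hence

$$\Delta\log\mu=-\tfrac12\|\Delta w\|^2.$$

Minibatch noise keeps $\Delta w$ from vanishing, so the gain keeps falling. The damping supplied by the discriminator is proportional to the square of the gain.

Meanwhile, the contamination leaves a discriminator of size $\epsilon$. This can make the objective concave in the generator, the possibility raised in Proposition 3.1 of Nagarajan and Kolter. Once the squared gain falls to order $\epsilon$, the concavity can outweigh the damping.

### 3.3 The onset of instability

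Write the singular value decomposition of $P$ as $Pv_j=\omega_je_j$, with orthonormal $v_j$, orthonormal $e_j$, and $\omega_j>0$.

**Assumption II.** The $\omega_j$ are distinct, and $n_j:=e_j^TNe_j>0$ for every $j$.

The second condition says that noise reaches each mode. It holds unless $e_j^T\phi$ is constant on the support of $p_0$. Define

$$H_j=\partial_{v_j}^2M(0),\qquad\kappa_j=H_j^T\Gamma\rho,\qquad a_j=e_j^TQe_j+2\eta\omega_j^2.$$

At equilibrium, the curvature of the objective along $v_j$ is $-\epsilon\kappa_j+O(\epsilon^2)$, and $a_j$ measures the damping of that mode. The clock and its critical value are

$$t_k=C_\lambda\operatorname{tr}(N)\,\epsilon^{\beta/2}\sum_{i<k}\alpha_i^2,\qquad t_*=\min_{j:\,\kappa_j>0}\Big(\frac{a_j}{\kappa_j}\Big)^{\beta/2},$$

with $t_*=\infty$ if no $\kappa_j$ is positive.

Throughout, (1) starts exactly at the equilibrium of Proposition 3.1, with $u_0$ fixed. The steps are deterministic, and $\bar\alpha=\sup_k\alpha_k$. "With high probability" means with probability tending to one as $\epsilon\to0$, uniformly over the permitted step sequences.

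**Theorem 3.1.** *Suppose Assumptions I and II hold, and $\bar\alpha\le\epsilon^{1+b}$ for a fixed $b>0$.*

*(a) For every $T<t_*$ there is a constant $C$ such that, with high probability,*

$$\sup_{k:\,t_k\le T}\|\theta_k-\theta_\epsilon\|\le C\sqrt{\bar\alpha\log(1/\bar\alpha)}=o(\sqrt\epsilon).$$

*(b) For every $T>t_*$ there is a constant $\delta>0$ such that, if the clock eventually exceeds $T$, then with high probability*

$$\max_{k:\,t_k\le T}\|\theta_k-\theta_\epsilon\|\ge\delta\sqrt\epsilon.$$

*Neither constant depends on $\epsilon$ or on the step sizes.*

When $t_*<\infty$, part (b) applies to every sufficiently small step sequence with $\sum\alpha_k^2=\infty$, including $\alpha_k=\bar\alpha/\sqrt{k+1}$. If instead the clock converges to a value below $t_*$, part (a) holds for all time.

Contaminations with $t_*<\infty$ exist whenever some $\Pi H_j\ne0$. Indeed, take $q=p_{sv_j}$ for small $s\neq0$. Since $\Gamma P=0$,

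$$\kappa_j=H_j^T\Gamma M(sv_j)=\tfrac12s^2H_j^T\Gamma H_j+O(s^3)>0.$$

Thus it suffices to mix two distributions that the generator can itself produce.

### 3.4 Oscillation after the onset

To follow the nonlinear dynamics, we exclude the lowest resonances and require that the discriminator can distinguish the second-order effects of the modes.

**Assumption III.** $\omega_i+\omega_j\ne\omega_l$ for all $i,j,l$, and $\Pi H_1,\dots,\Pi H_d$ are linearly independent.

Write $\|y\|_\Gamma^2=y^T\Gamma y$. For $t>0$, let $s^*(t)$ be the unique solution of

$$\min_{s\in\mathbb R_{\ge0}^d}\ \Big\|\rho-\frac12\sum_js_jH_j\Big\|_\Gamma^2+t^{-2/\beta}\sum_ja_js_j.\tag{2}$$

The optimality conditions show that $s^*(t)=0$ exactly when $t\le t_*$.

**Theorem 3.2.** *Suppose Assumptions I–III hold, and $\alpha_k=\epsilon^{1+b}$ for a fixed $b\in(0,1)$. Fix $0<T_1<T_2$, and let $\langle\cdot\rangle$ denote the average over iterations with $t_k\in[T_1,T_2]$. With high probability, $\theta_k=O(\sqrt\epsilon)$ throughout this window and $\langle\theta_k\rangle=O(\epsilon)$. Moreover, in probability,*

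$$\frac1\epsilon\langle\theta_k\theta_k^T\rangle\longrightarrow\frac1{T_2-T_1}\int_{T_1}^{T_2}\sum_js_j^*(t)\,v_jv_j^T\,dt.$$

The oscillation is therefore present in every fixed window after $t_*$.

The program (2) also has an interpretation. A generator oscillating along $v_j$ with variance $\epsilon s_j$ shifts the time average of $\Pi M(\theta)$ by $\frac12\epsilon s_j\Pi H_j$. The first term of (2) is thus the remaining misfit of the *mixture* of the iterates. Training fits the contamination by mixing generators over time, at the expense of the individual iterates. The penalty on this mixing weakens as the gain decays.

## 4 An explicit example

Take the logistic loss, the exponential gain, quadratic features $\phi(x)=(x,x^2)$, and $G_\theta(z)=z+\theta$ with $z$ uniform on $[-1,1]$. Let $q$ be uniform on $[-2,2]$. By symmetry $\theta_\epsilon=0$, and

$$M(\theta)=\tfrac12(\theta,\theta^2),\quad\rho=(0,\tfrac12),\quad Q=\operatorname{diag}\big(\tfrac16+\gamma,\ \tfrac1{10}+\tfrac{4\gamma}3\big),\quad\operatorname{tr}N=\tfrac{19}{90B}.$$

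All three assumptions hold. For a constant step $\alpha$, the onset iteration is asymptotic to

$$k_*=\frac{3B}{19\,\epsilon\alpha^2}\,(1+6\gamma+3\eta)\Big(1+\frac{40\gamma}3\Big).$$

The solution of (2) is $s^*(t)=(1-t_*/t)_+$. In the sense of Theorem 3.2, the variance of $\theta$ around iteration $k$ is therefore

$$\epsilon\,(1-k_*/k)_+.$$

Its limiting value $\epsilon$ is exactly the excess variance of the data over the generator. Larger batches, smaller steps and stronger penalties all increase $k_*$, but none changes that limit.

## 5 Conclusion

Equivalent equilibria of a nearly realizable GAN need not be equally stable, and minibatch noise can carry training from the stable ones to the unstable ones. For discriminators with a trainable gain, we determined when this happens and which oscillation results.

The results are asymptotic in $\epsilon$ and concern fixed features. They do not cover a single scalar layer ($\ell=1$), feature learning or adaptive optimizers, and we do not claim that this mechanism causes the collapses seen in large models. Theorem 3.1 permits arbitrarily small steps, but our proof of Theorem 3.2 needs $\alpha\gg\epsilon^2$. Removing these restrictions remains open.

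# Appendix

## A Preliminaries

Set

$$h=\sqrt\epsilon,\qquad X=(W,Y)=(w,\theta)/h,\qquad\tau=h/\mu.$$

The pair $(X,\mu)$ determines the state. Given $T$, fix $R>(T+1)^{1/\beta}\|\Gamma\rho\|+2$. All estimates are made in the region

$$\|X\|\le R+1,\qquad\tau^\beta\le T+1,\qquad\mu\le2\lambda(u_0),$$

in which $h\le C\mu$. The constants $c,C>0$ do not depend on $\epsilon$ or on the steps. We write $\Delta$ for a one-step increment, $\alpha$ for the current step, and $\mathbb E_k$ for expectation given the past.

### A.1 The rescaled updates

Define

$$J_0=\begin{bmatrix}0&-P\\P^T&0\end{bmatrix},\qquad A_\mu=\begin{bmatrix}I&0\\2\eta\mu P^T&I\end{bmatrix}\begin{bmatrix}-\mu Q&-P\\P^T&0\end{bmatrix},\qquad\mathbf N=\begin{bmatrix}N&0\\0&0\end{bmatrix},$$

$$\mathcal G(X)=\Big(\rho-\tfrac12\partial^2M(0)[Y,Y],\ \ \nabla_\theta^2(W^TM)(0)\,Y\Big).$$

Let $g=\nabla_\psi\mathcal L$, and let $\hat g$ be its minibatch estimate.

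**Lemma A.1.** *We have $\lambda=\mu(1+O(h))$ and*

$$\Delta X=\alpha\lambda F(X,\mu)+\frac{\alpha\lambda}h\xi,\qquad F=A_\mu X+h\mathcal G(X)+O(\mu h).\tag{3}$$

*The remainder bound also holds for the first two derivatives in $X$. The noise $\xi$ is bounded, with conditional mean zero and covariance $\mathbf N+O(\mu)$. Furthermore,*

$$\Delta(\mu^{-\beta})=C_\lambda\alpha^2\|\hat g\|^2(1+O(h)),\qquad\mathbb E_k\|\hat g\|^2=\operatorname{tr}N+O(h).\tag{4}$$

*Proof.* The ratio $\lambda/\mu$ equals $e^{h^2\|W\|^2/2}$ or $(1+h^2\mu^{-2/\ell}\|W\|^2)^{\ell/2}$. Since $\mu^{2/\ell}\ge ch$, it is $1+O(h)$, with $X$-derivatives $O(h)$. Similarly, $\Omega=(\lambda'/\lambda)^2ww^T$ and its $X$-derivatives are $O(h)$.

Taylor's theorem gives

$$\mathcal L=2f(0)+\psi^T(\epsilon\rho-M(\theta))-\tfrac12\psi^T\big(Q+E(\psi,\theta,\epsilon)\big)\psi,$$

where $E$ is smooth and vanishes at the origin. Substituting $\psi=h\lambda W$ and $\theta=hY$ yields

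$$\begin{aligned}h^{-1}g&=-PY-\mu QW+h\mathcal G_W(X)+O(\mu h),\\-(h\lambda)^{-1}\nabla_\theta\mathcal L&=P^TW+h\mathcal G_Y(X)+O(\mu h),\end{aligned}$$

with the same bounds for derivatives. The mean of the regularizer is $\eta\lambda^2g^T(I+\Omega)g$, and $\partial_\theta g=-P+O(h)$. It therefore adds $2\eta\mu P^T(-PY-\mu QW)+O(\mu h)$ to the second line. This proves (3).

The $W$-component of $\xi$ is $\hat g-g$. Up to $O(h)$, the estimate $\hat g$ is $f'(0)$ times the difference of two independent batch means of $\phi$. Its mean is $O(h)$ and its covariance is $N+O(h)$. The generator's stochastic gradient is $O(\lambda h+\lambda^2)$, so the $Y$-component of $\xi$ is $O(\mu)$. Boundedness follows from the compact supports.

Finally, $\Delta w=\alpha\lambda\hat g$ and $\Delta u=(\lambda'/\lambda)w^T\Delta w$. For the exponential gain, $\Delta\log\mu=-\frac12\|\Delta w\|^2$. For the chain, the first-order terms cancel and

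$$\Delta(\mu^{2/\ell})=(\Delta u)^2/\ell-\|\Delta w\|^2=-\|\Delta w\|^2(1+O(h)).$$

Each identity implies (4). For the chain, $|\Delta u|/u=O(\alpha h)$, so $u$ stays positive. ∎

In particular, $\mu$ is nonincreasing, and

$$\|\Delta X\|\le C\alpha\mu/h=o(1),\qquad|\Delta\log\mu|\le C\alpha^2\mu^\beta.\tag{5}$$

### A.2 The clock and a confinement bound

Let $k_R$ be the first $k$ at which $\|X_k\|>R$, or $|\tau_k^\beta-t_k|>\sqrt h$, or $t_k>T$.

**Lemma A.2.** *With high probability, $|\tau_k^\beta-t_k|\le\sqrt h$ for all $k\le k_R$.*

*Proof.* By (4), up to time $k_R$ the difference $\tau_k^\beta-t_k$ is $O(h)$ plus a martingale. The variance of that martingale is at most $C\sum_{t_i\le T}h^{2\beta}\alpha_i^4\le C\bar\alpha^2$. Apply Doob's inequality and $\bar\alpha\le h^2$. ∎

**Lemma A.3.** *Let $U(X,\mu)\ge0$ be Lipschitz in $\log\mu$, have a Lipschitz gradient in $X$, and satisfy $\|\nabla U\|^2\le CU$, all with uniform constants. Let $k'\le k''\le k_R$ be stopping times such that*

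$$\nabla U\cdot F\le-c\mu U\qquad\text{for }k'\le k<k''.$$

*Outside an event of probability $O(\bar\alpha)$, if $U_{k'}=0$ then*

$$\sup_{k'\le k\le k''}U_k\le C(\bar\alpha/\epsilon)\log(1/\bar\alpha)=o(1).$$

*Proof.* By (3), (5) and $\mu^2/\epsilon\ge c$,

$$U_{k+1}\le(1-c\alpha\mu^2)U_k+\frac{\alpha\lambda}h\nabla U\cdot\xi+\frac{C\alpha^2\mu^2}\epsilon.$$

Put $\vartheta=c_0\epsilon/\bar\alpha$ for a small constant $c_0$. Hoeffding's lemma gives

$$\mathbb E_ke^{\vartheta U_{k+1}}\le\exp\Big(\vartheta U_k+\alpha\mu^2\big(C\alpha/\bar\alpha-\tfrac c2\vartheta U_k\big)\Big)\le e^{\vartheta U_k}+C\alpha^2/\bar\alpha.$$

For the last inequality, note that the added exponent is negative unless $\vartheta U_k$ is bounded by a constant.

Since $\sum_{t_i\le T}\alpha_i^2\le C/\epsilon\le C/\bar\alpha$, the maximal inequality for nonnegative supermartingales shows that $e^{\vartheta U}$ reaches $\bar\alpha^{-3}$ with probability $O(\bar\alpha)$. ∎

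### A.3 Averaging

Write $W=r+\sum_jx_je_j$ with $r\in\mathcal H$, and $Y=\sum_jy_jv_j$. The flow of $J_0$ fixes $r$ and rotates the $j$th plane according to $\dot x_j=-\omega_jy_j$, $\dot y_j=\omega_jx_j$. It preserves $s_j=(x_j^2+y_j^2)/2$.

This flow acts as a bounded group on polynomials of degree at most two, and on polynomial vector fields of that degree. Each of these spaces is therefore the direct sum of the kernel and the range of the group's generator. The projection onto the kernel is the time average, which we denote by a bar. Thus for each such polynomial $\varphi$ and field $\mathcal K$ there are $\varphi_1$ and $\chi$, depending linearly on them, with

$$\varphi-\bar\varphi=\nabla\varphi_1\cdot J_0X,\qquad\bar{\mathcal K}-\mathcal K=(\partial\chi)J_0X-J_0\chi.\tag{6}$$

If $\varphi$ is a quadratic form, we take $\varphi_1$ to be one too.

## B The onset of instability

**Lemma B.1.** *The matrix $A_\mu$ is Hurwitz for all $\mu>0$ and $\eta\ge0$.*

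*Proof.* Let $(W,Y)$ be a complex eigenvector with eigenvalue $z$. Then $W\ne0$, because $P$ is injective. Eliminating $Y$ gives

$$z^2W+z\mu(Q+2\eta PP^T)W+PP^TW=0.$$

Taking the inner product with $W$ shows that $\operatorname{Re}z<0$ or $z=0$. If $z=0$, then $P^TW=0$ and $\mu QW=-PY$. This gives $W^*QW=0$, a contradiction. ∎

*Proof of Proposition 3.1.* The linearized critical point equations are $P^T\psi=0$ and $Q\psi+P\theta=\epsilon\rho$. They are nonsingular by Assumption I, and applying $\Pi$ gives $\psi=\epsilon\Gamma\rho$. The implicit function theorem proves the first claim.

On the level set of $\mu$, the equilibrium solves $\lambda w=\psi_\epsilon$ and $\theta=\theta_\epsilon$. Since $\lambda/\mu=1+O(h)$, with correspondingly small derivatives, it is

$$X^*(\mu)=(\tau\Gamma\rho,0)+O(h),$$

and it is uniformly Lipschitz in $\log\mu$. The mean ODE preserves $\mu$, and its Jacobian on the level set is $\lambda(A_\mu+O(h))$. For $\mu$ near $\lambda(u_0)$, this is uniformly Hurwitz by Lemma B.1. ∎

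Put $Z=X-X^*(\mu)$. Expanding (3) at the equilibrium and using $h=\tau\mu$, we obtain

$$F=J_0Z+\mu S_\tau Z+O\big(\mu^2\|Z\|+\mu\|Z\|^2\big),\tag{7}$$

where

$$S_\tau=\operatorname{diag}\Big(-Q,\ \ \tau^2\nabla^2(\rho^T\Gamma M)(0)-2\eta P^TP\Big).$$

The frequencies are distinct, so the average $\bar S_\tau$ is block diagonal. It equals $-\Pi Q\Pi$ on $\mathcal H$ and $\frac12(\tau^2\kappa_j-a_j)I_2$ on the $j$th plane.

**Lemma B.2.** *Let $\mathcal D$ be a fixed matrix that is scalar on each of these blocks. There is a quadratic form $\Psi=Z^T(\mathcal D+O(\mu))Z$, with coefficients uniformly Lipschitz in $\log\mu$, such that*

$$\nabla\Psi\cdot F=2\mu Z^T\mathcal D\bar S_\tau Z+O\big(\mu^2\|Z\|^2+\mu\|Z\|^3\big).$$

*Proof.* Apply (6) to $\varphi(Z)=2Z^T\mathcal DS_\tau Z$, and set $\Psi=Z^T\mathcal DZ-\mu\varphi_1(Z)$. The flow of $J_0$ preserves $Z^T\mathcal DZ$, so (7) gives the claim. ∎

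*Proof of Theorem 3.1(a).* Since $T<t_*$, we have $\bar S_\tau\preceq-cI$ before $k_R$. Lemma B.2 with $\mathcal D=I$ gives a form $U\asymp\|Z\|^2$ with $\nabla U\cdot F\le-c\mu U$, provided that $\mu\le\mu_1$ and $\|Z\|\le\delta_0$ for small constants $\mu_1,\delta_0$.

For $\mu\ge\mu_1/2$ we have $F=A_\mu Z+O(h\|Z\|)$, and the Lyapunov equation for $A_\mu$ gives a form with the same properties. Join the two forms by a smooth convex combination depending only on $\mu$. This preserves the inequality.

Now $Z_0=0$. Apply Lemma A.3 until $k_R$ or the first time that $\|Z\|>\delta_0$. With high probability, $\|Z\|^2\le C(\bar\alpha/\epsilon)\log(1/\bar\alpha)$ up to and including that time. By Lemma A.2, the process can then be stopped only by $t_k>T$. The result follows from $\|\theta-\theta_\epsilon\|\le h\|Z\|$. ∎

*Proof of Theorem 3.1(b).* Decrease $T$ if necessary, and choose $T'\in(t_*,T)$ so that $\bar S_\tau$ is invertible whenever $\tau^\beta\in[T',T]$. Let $k_1$ be the first $k$ with $t_k\ge t_*/2$. By the proof of (a), with high probability $k_1<k_R$ and $Z_{k_1}=o(1)$. Between $k_1$ and $k_R$ we have $\mu\asymp h$.

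For small constants $\delta_0,\delta$, let $k_2$ be the minimum of $k_R$ and the first $k\ge k_1$ at which $\|Z\|>\delta_0$ or $\|Z_Y\|>\delta$.

*Step 1: with high probability, $t_{k_2}\le T$.* For $\tau^\beta\in[T',T]$, at least one plane has $\tau^2\kappa_j>a_j$. Let $\mathcal D$ be a large positive constant on those planes and $-1$ on all other blocks. Then $\mathcal D\bar S_\tau\succeq cI$. Since $n_j>0$, we can also ensure $\operatorname{tr}(\mathcal D\mathbf N)>0$.

Consider the steps with $k<k_2$ and $t_k\ge T'$. For small $\delta_0$, Lemmas A.1 and B.2 give

$$\begin{aligned}\mathbb E_k\Delta\Psi&=\alpha\lambda\nabla\Psi\cdot F+(\alpha\lambda/h)^2\operatorname{tr}(\mathcal D\mathbf N)+O(\alpha^2h)\ \ge\ c\alpha(\epsilon\|Z\|^2+\alpha),\\|\Delta\Psi|&\le C\alpha(\|Z\|+\alpha).\end{aligned}$$

Because $\sqrt{1+y^2}$ is 1-Lipschitz and at least one,

$$\operatorname{arsinh}(y+e)-\operatorname{arsinh}(y)\ge\frac{e-e^2/2}{\sqrt{1+y^2}}\qquad\text{for all real }y,e.$$

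Take $\nu=C_1\bar\alpha/\epsilon$, with $C_1$ large enough that $\mathbb E_k(\Delta\Psi)^2/\nu\le\mathbb E_k\Delta\Psi$. Then

$$\mathbb E_k\Delta\operatorname{arsinh}(\Psi/\nu)\ge c\alpha\epsilon\,\frac{\epsilon\|Z\|^2+\alpha}{\epsilon\|Z\|^2+\bar\alpha}\ge\frac{c\epsilon\alpha^2}{\bar\alpha}.$$

The quantity $\operatorname{arsinh}(\Psi/\nu)$ is $O(\log(1/\nu))$. By optional stopping, the expected sum of $\alpha_k^2$ over these steps is $O(\nu\log(1/\nu))=o(1)$. If $t_{k_2}>T$, that sum is at least $c\epsilon^{-\beta/2}$. Markov's inequality completes this step.

*Step 2: the generator causes the stop.* For $k_1\le k<k_2$ and small $\delta_0$, equation (7) and $Q\succ0$ give

$$Z\cdot F\le\mu\big(-c\|Z\|^2+C\|Z_Y\|^2\big).$$

Hence $Z\cdot F\le-c\mu\|Z\|^2/2$ when $\|Z\|\ge C_2\delta$, for a constant $C_2$ independent of $\delta$. Choose $\delta=\delta_0/(2C_2)$, and apply Lemma A.3 to $U=(\|Z\|-\delta_0/2)_+^2$. With high probability, $\|Z_{k_2}\|<\delta_0$.

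Together with Step 1 and Lemma A.2, this excludes every cause of stopping except $\|Z_Y\|>\delta$. That inequality says $\|\theta_{k_2}-\theta_\epsilon\|>\delta\sqrt\epsilon$. ∎

## C The limit after the onset

Here $\alpha=\epsilon^{1+b}$ with $0<b<1$, and $T=T_2$. We work between $k_R$ and the earlier time $k_1$ at which $t_k$ first reaches $\min(T_1,t_*/2)$. On this interval $\mu\asymp h$ and $\tau\asymp1$. By the proof of Theorem 3.1(a), with high probability $k_1<k_R$ and $X_{k_1}=X^*+o(1)$.

### C.1 The averaged system

Equation (3) reads $F=J_0X+\mu\mathcal K_\tau(X)+O(h^2)$, where

$$\mathcal K_\tau=-(QW,\,2\eta P^TPY)+\tau\mathcal G.$$

Take $\chi_\tau$ from (6), and put $\tilde X=X+\mu\chi_\tau(X)$. Then

$$(\partial_X\tilde X)F=J_0\tilde X+\mu\bar{\mathcal K}_\tau(\tilde X)+O(h^2).$$

In one step, the Taylor remainder and the change in $\mu$ contribute $O(h\alpha^2)$ to $\Delta\tilde X$. Since $\alpha\le h^2$,

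$$\Delta\tilde X=\alpha\lambda\big(J_0\tilde X+\mu\bar{\mathcal K}_\tau(\tilde X)\big)+\frac{\alpha\lambda}h\tilde\xi+O(\alpha h^3).\tag{8}$$

The noise $\tilde\xi$ is bounded and conditionally centered, with covariance $\mathbf N+O(h)$. From now on, $r,x_j,y_j,s_j$ refer to $\tilde X$.

Let $H$ have columns $\Pi H_j$, and put $\sigma_j=\tau H_j^Tr-a_j$. In the $r$-component of $\mathcal K_\tau$, the product $y_iy_j$ averages to $s_j$ if $i=j$ and to zero otherwise. In the $j$th plane, Assumptions II and III leave only the terms

$$-(e_j^TQe_j)x_j\qquad\text{and}\qquad(\tau H_j^Tr-2\eta\omega_j^2)y_j.$$

Their average is $\frac12\sigma_j(x_j,y_j)$. Thus, with dots denoting derivatives along $\bar{\mathcal K}_\tau$,

$$\dot r=-\Pi Qr+\tau\big(\Pi\rho-\tfrac12Hs\big),\qquad\dot s_j=\sigma_js_j.\tag{9}$$

**Lemma C.1.** *For $R$ large enough, $t_{k_R}>T$ with high probability.*

*Proof.* The positive definite form $U_0=\|r\|^2+\sum_js_j$ is invariant under $J_0$, and (9) gives

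$$\dot U_0=2\tau\rho^Tr-2r^TQr-\sum_ja_js_j.$$

This is at most $-cU_0$ when $U_0\ge R_1^2$, for some $R_1$ independent of $R$. Enlarge $R_1$ so that $U_0<R_1^2$ at $k_1$ with high probability. Lemma A.3, applied to $(\sqrt{U_0}-R_1)_+^2$, gives $\|X\|\le\sqrt2R_1+o(1)$ up to $k_R$. Take $R>2R_1$ and use Lemma A.2. ∎

### C.2 A logarithm that tolerates noise

In (9), $\log s_j$ has derivative $\sigma_j$, but the face $s_j=0$ is invariant even when it is unstable. The next lemma shows that noise restores the needed inequality near that face. Put

$$K=\log(1/\epsilon),\qquad\nu=\frac\alpha{K\epsilon},\qquad l_j=\log(s_j+\nu)+\frac{\alpha\mu n_j}{4\omega_j\epsilon}\,\frac{x_jy_j}{(s_j+\nu)^2}.$$

**Lemma C.2.** *Uniformly, $|l_j|\le CK$ and $\mathbb E_k\Delta l_j\ge\alpha\lambda\mu\,(\sigma_j-o(1))$.*

*Proof.* We drop the index $j$. Derivatives of $\log(s+\nu)$ of order $i\ge1$ in $(x,y)$ are $O(\nu^{-i/2})$. Those of $xy/(s+\nu)^2$ of order $i\ge0$ are $O(\nu^{-1-i/2})$. The coefficient of the latter function is $O(hK\nu)$, which gives the bound on $|l|$.

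Set $\mathcal E=Kh\nu^{-1/2}+K^2h$. It tends to zero, because $h\nu^{-1/2}=K^{1/2}\epsilon^{(1-b)/2}$ and $b<1$. Taylor expansion with a third-order remainder and (8) give

$$\mathbb E_k\Delta\log(s+\nu)=\alpha\lambda\mu\frac{\sigma s}{s+\nu}+\frac{\alpha^2\lambda^2n}{2\epsilon}\,\frac{\nu+(y^2-x^2)/2}{(s+\nu)^2}+O(\alpha\epsilon\mathcal E).$$

The individual errors here are $O(\alpha h^3\nu^{-1/2})$, $O(\alpha^2h/\nu)$ and $O(\alpha^3\nu^{-3/2})$.

In the second summand of $l$, the rotation $J_0$ contributes

$$\frac{\alpha^2\lambda\mu n}{4\epsilon}\,\frac{x^2-y^2}{(s+\nu)^2}.$$

This cancels the term in $y^2-x^2$ above, up to $O(\alpha^2h/\nu)$. The remaining drift contributes $O(\alpha\epsilon Kh\nu^{-1/2})$. The second-order remainder and the change in $\mu$ contribute $O(\alpha\epsilon K^2h)$.

Writing $\zeta=\nu/(s+\nu)$, we conclude that

$$\mathbb E_k\Delta l\ge\alpha\lambda\mu\big(\sigma-\sigma\zeta+cK\zeta^2-C\mathcal E\big).$$

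Since $\sigma$ is bounded, $-\sigma\zeta+cK\zeta^2\ge-C/K$. ∎

### C.3 Proof of Theorem 3.2

The bound $\theta_k=O(\sqrt\epsilon)$ follows from Lemma C.1.

*Convergence of the amplitudes.* Let $s^*$ solve (2) at $t=\tau^\beta$, and define

$$r^*=\tau\Gamma(\rho-\tfrac12Hs^*),\qquad\sigma_j^*=\tau H_j^Tr^*-a_j.$$

The optimality conditions of (2) are $s_j^*\ge0$, $\sigma_j^*\le0$ and $s_j^*\sigma_j^*=0$. Thus $(r^*,s^*)$ is an equilibrium of (9). By strong convexity, it is Lipschitz in $\tau$ on the range considered.

Write $\hat r=r-r^*$ and $\hat s=s-s^*$. Then $\dot r=-\Pi Q\hat r-\frac\tau2H\hat s$, and

$$2\hat r^T\dot r+\sum_j\hat s_j\sigma_j=-2\hat r^TQ\hat r+\sum_js_j\sigma_j^*\le-c\|\hat r\|^2.\tag{10}$$

Also $H$ is injective and $\|\dot s\|\le C(\|\hat r\|+\|\hat s\|)$, so

$$\dot r^TH\hat s+\hat r^TH\dot s\le-c\|\hat s\|^2+C\|\hat r\|^2.\tag{11}$$

For a small constant $c_1>0$, define

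$$\Lambda=\|\hat r\|^2+\sum_j(s_j-s_j^*l_j)+c_1\hat r^TH\hat s.$$

Its polynomial part is invariant under $J_0$. By (8), the expected increment of that part is $\alpha\lambda\mu$ times its derivative along (9), up to $O(\alpha h^3+\alpha^2)=o(\alpha\epsilon)$. By (5), the motion of $(r^*,s^*)$ changes $\Lambda$ by $O(\alpha^2hK)=o(\alpha\epsilon)$. Since $s_j^*\ge0$, Lemma C.2 together with (10) and (11) gives

$$\mathbb E_k\Delta\Lambda\le\alpha\epsilon\big(-c\|\hat r\|^2-c\|\hat s\|^2+o(1)\big).$$

The window contains $n\asymp\alpha^{-2}\epsilon^{-\beta/2}$ iterations, and $|\Lambda|\le CK$. Summing over the window and stopping at $k_R$,

$$\frac1n\,\mathbb E\sum_{\substack{k<k_R\\t_k\in[T_1,T_2]}}\|\hat s_k\|^2\le o(1)+\frac{CK}{n\alpha\epsilon}=o(1).$$

By Lemmas A.2 and C.1, it follows that, in probability,

$$\langle s_j\rangle\longrightarrow\frac1{T_2-T_1}\int_{T_1}^{T_2}s_j^*(t)\,dt.\tag{12}$$

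*From amplitudes to moments.* Let $\varphi$ be $y_i$ or $y_iy_j$. Its average is $s_j$ when $\varphi=y_j^2$, and zero otherwise. With $\varphi_1$ from (6), equations (5) and (8) give

$$\mathbb E_k\Delta\big(\varphi_1(\tilde X)/\mu\big)=\alpha\big(\varphi-\bar\varphi+O(h)\big).$$

The corresponding martingale increments are $O(\alpha/h)$. Sum over the window, stopped at $k_R$, and divide by $n\alpha$. The boundary term is $O(1/(n\alpha h))$, and the martingale has standard deviation $O(1/(h\sqrt n))$. Both are $o(h)$. Therefore $\langle\varphi-\bar\varphi\rangle=O(h)$ with high probability.

Finally, $\theta=h\sum_jy_jv_j+O(h^2)$. The linear choices of $\varphi$ give $\langle\theta_k\rangle=O(\epsilon)$. The quadratic choices, together with (12), give the stated limit of $\epsilon^{-1}\langle\theta_k\theta_k^T\rangle$. ∎
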